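\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\A}{\set{A}}
\newcommand{\B}{\set{B}}
\newcommand{\D}{\set{D}}
\newcommand{\F}{\set{F}}
\newcommand{\G}{\set{G}}
\newcommand{\R}{\set{R}}
\newcommand{\T}{\set{T}}
\newcommand{\U}{\set{U}}
\newcommand{\Y}{\set{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GammaIn}{\Gamma^{\mathrm{In}}}
\newcommand{\RFD}{\R_{\mathrm{FD}}}

\title{Multi-Source Multicast: Exact Worst-Case Gaps Between
Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an acyclic network with $k$ independent multicast sessions, time
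sharing comes within a factor $k$ of the functional dependence bound.
We show that, for every $k\ge2$ and with no limit on the number of
sinks, a single refinement of the bound can account for this entire
factor. The worst-case ratio of sum rates is exactly $k$ between the
functional dependence and linear programming bounds, between the linear
programming bound and capacity, and between capacity and the Ingleton
bound for linear codes. The last two results follow from a general
amplification theorem. It applies to any class of polymatroids closed
under scaling, independent union, grouping, conditioning and hashing,
and turns any violation of a balanced linear inequality into a gap
arbitrarily close to $k$.
\end{abstract}

\section{Introduction}

For one multicast session, the capacity of a network is given by a
minimum cut and is attained by linear codes \cite{ACLY00,LYC03}. For
several sessions one usually has to settle for outer bounds. Thakor,
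Grant and Chan \cite{TGC09} consider a rate region $\R(\Delta)$ for each
class $\Delta$ of pseudo-entropy functions. The polymatroids $\Gamma$
give the linear programming (LP) bound, and the Ingletonian functions
$\GammaIn$ give a bound for linear codes. They relax the LP bound to the
functional dependence bound, whose form as a region $\RFD$ appears in
\cite{TGC16}. Thus
\[
\R(\GammaIn)\subseteq\R(\Gamma)\subseteq\RFD .
\]
They remark that their bound could be improved by using more of the
structure of $\Gamma$, or of $\GammaIn$ for linear codes. We ask how
large such improvements can be. With $k$ sessions, time sharing limits
them to a factor $k$.

Several separations are known. Dougherty, Freiling and Zeger showed that
non-linear codes can beat linear codes by a factor $11/10$ \cite{DFZ05},
and that the LP bound can exceed capacity \cite{DFZ07}. Chan and Grant
\cite{CG08} gave a general way to turn differences between classes of
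entropy functions into differences between rate regions. The closest
work to ours is that of Blasiak, Kleinberg and Lubetzky \cite{BKL11}.
They amplify gaps by lexicographic products, obtaining $k^{0.139}$
between a cut bound and the LP bound, and $k^c$, for some fixed $c>0$,
between non-linear and linear codes. Shanmugam, Asteris and Dimakis
\cite{SAD15} give a gap $k^{1-\delta}$, for large $k$, between linear
codes over two prescribed fields. In these amplifications the number of
sessions has to grow.

We determine the worst case for each fixed $k\ge2$, allowing any number
of sinks per session. Both inclusions above have worst-case ratio
exactly $k$. So does the LP bound against capacity, and capacity against
the Ingleton bound. For instance, there is a two-source network in which
the rates $(1,1)$ are achievable, while linear codes over every finite
field have $R_1+R_2\le1+\epsilon$. More generally, take two classes
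$\Delta,\Delta'$ with the closure properties of
Definition~\ref{def:adm}, the second also topologically closed. Then
either $\Delta\subseteq\Delta'$, or the worst-case ratio of $\R(\Delta)$
to $\R(\Delta')$ is $k$.

Section~\ref{sec:background} describes the classes and bounds.
Section~\ref{sec:tests} turns a violated inequality into an index coding
problem with a large gap and many inputs. It follows \cite{BKL11}, and
adds a construction of the solution inside an arbitrary admissible
class. Section~\ref{sec:networks} contains the main new step, which
converts such a problem into a network with only $k$ sessions and a gap
close to $k$. It draws on interference alignment \cite{MCJ14}, and on
the fact that conditioning on a random sample makes variables nearly
independent \cite{Mon08,RT12}. The gap theorems are proved in
Section~\ref{sec:gaps}.

\emph{Notation}: We write $[m]=\{1,\dots,m\}$ and $\one=(1,\dots,1)$.
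Juxtaposition means union, and $\A_I$ is the union of the $\A_i$,
$i\in I$. The supremum of $R_1+\dots+R_k$ over a region $\R$ is
$\sigma(\R)$.

\section{Background}\label{sec:background}

\subsection{Pseudo Variables}

A \emph{polymatroid} is a non-decreasing submodular function $g$ on the
subsets of a finite set of (pseudo-)variables, with $g(\emptyset)=0$. Put
\begin{align*}
g(\A\mid\D)&=g(\A\D)-g(\D),\\
I(\A;\B\mid\D)&=g(\A\mid\D)-g(\A\mid\B\D),\\
\kappa(\A_1,\dots,\A_m\mid\D)&=\sum_i g(\A_i\mid\D)-g(\A_{[m]}\mid\D).
\end{align*}
We call $\A$ a \emph{function} of $\D$ if $g(\A\mid\D)=0$, and call sets
\emph{independent} if $\kappa=0$. By the chain rule,
$\kappa=\sum_iI(\A_i;\A_{[i-1]}\mid\D)$. Hence $\kappa$ does not
increase when $\A_i$ is replaced by a function of $\A_i\D$. By
subadditivity, it does not increase when sets are merged or dropped.

\begin{definition}[Admissible class]\label{def:adm}
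A class $\Delta$ of polymatroids is \emph{admissible} if the following
hold.
\begin{itemize}
\item[A1] It contains a single variable with $g=1$, and is closed under
positive scaling and under the independent union
$g(\A\A')=g_1(\A)+g_2(\A')$ on disjoint ground sets.
\item[A2] For $g\in\Delta$ and any subsets $\A_1,\dots,\A_m,\D$, the
function $J\mapsto g(\A_J\mid\D)$ is in $\Delta$.
\item[A3] For $g\in\Delta$, a subset $\F$ and $c>0$, the extension of $g$
by a new variable $Z$ with
\[
g(\A Z)=\min\{g(\A)+c,\ g(\A\F)\}
\]
is in $\Delta$. We call $Z$ a \emph{hash} of $\F$ at rate $c$.
\end{itemize}
\end{definition}

By A1 and A2, the members of $\Delta$ on a fixed ground set form a
convex cone. A hash of $\F$ is a function of $\F$. If we add hashes
$Z_a$ of sets $\F_a$ of original variables, all at rate $c$, then
induction gives, for every set $\A$ of original variables,
\begin{equation}\label{eq:hash}
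g(\A Z_J)=\min_{J'\subseteq J}\ g(\A\F_{J'})+c\,|J\setminus J'|.
\end{equation}

\begin{example}\label{ex:classes}
The following classes are admissible and topologically closed.

1) The class $\Gamma$ of all polymatroids. Here A3 is the principal
extension \cite{Lov83}.

2) The closure $\bar\Gamma^*$ of the entropy functions. It is a convex
cone \cite{Yeu02}, and conditional entropy is an average of entropies,
so A1 and A2 hold. If $g\in\bar\Gamma^*$ and $c_x\ge0$, then
$\A\mapsto\min_{\B\subseteq\A}\{g(\B)+\sum_{x\in\A\setminus\B}c_x\}$ is
in $\bar\Gamma^*$ \cite{Mat07,MC16}. For A3, add a variable equal to
$\F$, give it weight $c$, and make all other weights large.

3) The closure $\Lambda_p$ of the positive multiples of rank functions
of subspace arrangements over finite fields of characteristic $p$.
Conditioning is passage to a quotient. A hash at integer rate $c$ is
spanned by $c$ generic vectors in the span of $\F$, over a large
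extension field. Other rates follow by taking direct sums, scaling and
limits.
\end{example}

\begin{definition}
A functional $\ell(h)=\sum_{J\subseteq[d]}\ell_Jh(J)$ is \emph{balanced}
\cite{Cha03} if it vanishes on every modular function
$h(J)=\sum_{i\in J}c_i$. Let $\Gamma_\ell$ be the class of polymatroids
$g$ such that $\ell\ge0$ on all the functions
$J\mapsto g(\A_J\mid\D)$.
\end{definition}

The class $\Gamma_\ell$ satisfies A2, and on each ground set it is a
polyhedral cone. Ingleton's functional
\begin{equation}\label{eq:ingleton}
I(1;2\mid3)+I(1;2\mid4)+I(3;4)-I(1;2)
\end{equation}
is balanced. Its conditional form is obtained by adjoining $\D$ to all
four arguments, so in this case $\Gamma_\ell=\GammaIn$. We have
$\Lambda_p\subseteq\GammaIn$, but $\bar\Gamma^*\not\subseteq\GammaIn$
\cite{MS95}. Indeed, \eqref{eq:ingleton} is negative when variables $3$
and $4$ are independent uniform bits and variables $1$ and $2$ are their
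AND and OR.

\subsection{Network Coding and Capacity Bounds}

A network is a finite directed acyclic graph with edge capacities $C_e$
and sources $Y_1,\dots,Y_k$. Each source is located at one node and
demanded by a non-empty set of other nodes, its sinks. Edge $e$ carries
a variable $U_e$. There are two kinds of \emph{local dependence}. Each
$U_e$ is a function of the sources and incoming edge variables at its
tail. Each $Y_j$ is a function of the incoming edge variables at any one
of its sinks.

\begin{definition}[\cite{TGC09}]
The region $\R(\Delta)$ consists of the non-negative tuples
$(R_1,\dots,R_k)$ for which some $g\in\Delta$ makes the sources
independent, satisfies all local dependencies, and has $g(U_e)\le C_e$
and $g(Y_j)\ge R_j$.
\end{definition}

The region $\R(\bar\Gamma^*)$ contains all achievable rates
\cite{Yeu02}. When the sources are \emph{colocated}, that is, all at one
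node, it equals the capacity region \cite[Theorem 3.1]{CG14}. The rates
of scalar or vector linear codes in characteristic $p$ lie in
$\R(\Lambda_p)\subseteq\R(\GammaIn)$.

\begin{definition}[\cite{TGC09,TGC16}]
The region $\RFD$ is given by the inequalities
$\sum_{j\in J}R_j\le\sum_{e\in\A}C_e$, one for each $J\subseteq[k]$ and
edge set $\A$ such that all sources can be derived from
$U_\A Y_{[k]\setminus J}$ by repeatedly applying local dependencies.
\end{definition}

The inequalities with $J=[k]$ include those of \cite[Theorem 2]{TGC09}.
The next lemma is the usual time sharing argument.

\begin{lemma}\label{lem:ceiling}
For every network with $k$ sessions and every admissible $\Delta$, we
have $\RFD\subseteq k\,\R(\Delta)$.
\end{lemma}
\begin{IEEEproof}
Let $\mu_j$ be the least capacity of a cut between $Y_j$ and one of its
sinks. Taking $J=\{j\}$ shows that $R_j\le\mu_j$ on $\RFD$.

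Define $g_j\in\Delta$ by giving $Y_j$ the value $\mu_j$ and the other
sources the value $0$, and adding the edges in topological order, each
as a hash of its inputs at rate $C_e$. Let $\mu(\A)$ be the least
capacity of an edge set meeting every path that starts at the node of
$Y_j$ and ends with an edge of $\A$. We claim that
$g_j(U_\A)\ge\min\{\mu_j,\mu(\A)\}$. This follows from A3 by induction.
Indeed, when $e$ is added, $\mu(\A e)\le\mu(\A)+C_e$. Moreover, either
$Y_j$ is an input of $e$, or $\mu(\A e)\le\mu(\A\F)$, where $\F$ is the
set of edges entering the tail of $e$.

Since $g_j$ never exceeds $\mu_j$, every sink of $Y_j$ recovers it. The
average of $g_1,\dots,g_k$ therefore gives the rates $\mu_j/k$.
\end{IEEEproof}

The rates $\mu_j/k$ are also achieved by vector linear codes over any
finite field \cite{LYC03}. So none of the ratios discussed in the
introduction can exceed $k$.

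\section{Index Coding Tests}\label{sec:tests}

\begin{definition}[Test]\label{def:test}
A \emph{test} consists of a number of inputs $m$, a budget $b\ge0$ and a
non-empty set of \emph{receivers} $(t,K)$, where $t\in[m]$ and
$K\subseteq[m]\setminus t$.

A class \emph{passes} the test if it contains a polymatroid on
$X_1,\dots,X_m,W$, called a \emph{solution}, with these properties. The
$X_i$ are independent with $g(X_i)=1$. The variable $W$ is a function of
$X_{[m]}$ with $g(W)=b$. For each receiver, $X_t$ is a function of
$WX_K$.

The test is \emph{$\eta$-sound} for a class $\Delta'$ if there are a
distribution $\lambda$ on the receivers and constants $\beta>0$, $M\ge0$,
with $b\le\eta\beta$, such that every $g\in\Delta'$ on $X_1,\dots,X_m,W$
satisfies
\begin{equation}\label{eq:sound}
\Ex_\lambda I(X_t;WX_K)\le g(W)/\beta+M\kappa(X_1,\dots,X_m).
\end{equation}
\end{definition}

\begin{example}[Silent test]\label{ex:silent}
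Let $m=2$ and $b=0$, with the single receiver $(1,\{2\})$. Since
$I(X_1;WX_2)\le g(W)+I(X_1;X_2)$, this test is $0$-sound for $\Gamma$.
\end{example}

Pseudo-variables take no values, so the output of one solution cannot
literally be fed to another. The following lemma provides a substitute.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Delta$ be admissible and $g_1,g_2\in\Delta$. Let
$X_1,\dots,X_m$ be independent sets under $g_1$, and $X'_1,\dots,X'_m$
independent sets under $g_2$, all of value $c>0$. Then $\Delta$ contains
a polymatroid on the disjoint union of the ground sets that restricts to
$g_1$ and $g_2$, and in which $X_i$ and $X'_i$ are functions of each
other for all $i$.
\end{lemma}
\begin{IEEEproof}
Take the independent union, add a hash $Z_i$ of $X_iX'_i$ at rate $c$
for each $i$, and condition on $Z_{[m]}$. By \eqref{eq:hash},
$g(Z_{[m]})=cm$, and the new value of a set $\A\A'$ is
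\[
\min_{J\subseteq[m]}\ g_1(\A X_J)+g_2(\A'X'_J)-c|J|.
\]
For $\A'=\emptyset$ this is $g_1(\A)$, and symmetrically for
$\A=\emptyset$. For the set $X_iX'_i$, the choice $J=\{i\}$ shows that
the value is at most $c$.
\end{IEEEproof}

\subsection{A Test with a Small Gap}

For the rest of this section, $\Delta$ is admissible, $\ell$ is
balanced, and $\ell(h)<0$ for some $h\in\Delta$ on $[d]$.

We first replace $h$ by a matroid. By A1 and A2, $\Delta$ contains the
functions $J\mapsto\min\{1,|J\cap T|\}$ for non-empty $T\subseteq[d]$.
These form a basis of the set functions vanishing at $\emptyset$. By
adding small positive multiples of them to $h$ and then scaling, we may
assume that $h$ takes positive integer values on non-empty sets.

As in \cite{Hel74}, add a set $E_i$ of $h(i)$ unit-rate hashes of
variable $i$, for each $i$. Let $r\in\Delta$ be the restriction to
$E=E_{[d]}$. By \eqref{eq:hash}, $r$ is integer valued and at most $1$ on
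singletons, so it is the rank function of a matroid. Also
\[
r(E_J)=\min_{J'\subseteq J}\ h(J')+\sum_{i\in J\setminus J'}h(i)=h(J).
\]

The \emph{basic test} has inputs indexed by $E$, budget $b_0=|E|-r(E)$,
and a receiver $(t,K)$ whenever $t\notin K$ and $r(t\mid K)=0$. This is
the index coding problem of the matroid in \cite{BKL11}; see also
\cite{ESG10}. Since $\ell(h)\ne0$, the function $r$ is not modular.
Hence $b_0\ge1$ and there is at least one receiver.

\begin{lemma}\label{lem:basicpass}
The class $\Delta$ passes the basic test.
\end{lemma}
\begin{IEEEproof}
Take the independent union of $r$ and unit variables $N_e$, $e\in E$.
Let $X_e$ be a unit-rate hash of $\{e,N_e\}$, and let $W=N_E$. For
$S\subseteq E$, \eqref{eq:hash} gives
\[
g(X_S)=|S|,\qquad g(X_SW)=|E|+r(S).
\]
Add a hash $Z$ of $W$ at rate $r(E)$. Then
\begin{align*}
g(X_S\mid Z)&=\min\{|S|,\ b_0+r(S)\}=|S|,\\
g(X_SW\mid Z)&=b_0+r(S),
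\end{align*}
where we used $r(E)-r(S)\le|E\setminus S|$. Conditioned on $Z$, the
inputs are therefore independent. The cases $S=\emptyset$ and $S=E$ show
that $W$ has value $b_0$ and is a function of the inputs. Finally,
$g(X_t\mid WX_KZ)=r(t\mid K)=0$ for every receiver.
\end{IEEEproof}

\begin{lemma}\label{lem:basicsound}
There is $\beta_0>b_0$ such that, for all $g\in\Gamma_\ell$, all
independent sets $(X_e)_{e\in E}$ and all sets $W$,
\[
I(X_E;W)\ge\beta_0\min_{(t,K)}I(X_t;W\mid X_K).
\]
\end{lemma}
\begin{IEEEproof}
If the minimum is $0$ there is nothing to prove, so scale it to $1$. Put
$f(S)=I(X_S;W)-|S|+r(S)$. For $t\notin S$,
\[
f(St)-f(S)=I(X_t;W\mid X_S)-1+r(t\mid S)\ge0,
\]
because either $r(t\mid S)=1$ or $(t,S)$ is a receiver. Thus
$0\le f(S)\le f(E)=I(X_E;W)-b_0$. By independence,
\[
g(X_S\mid W)=\sum_{e\in S}\bigl(g(X_e)-1\bigr)+r(S)-f(S).
\]
Set $S=E_J$ and apply $\ell$ to this function of $J$. The result is
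non-negative, and the modular term contributes nothing. Hence
$0\le\ell(h)+\|\ell\|f(E)$, where $\|\ell\|=\sum_J|\ell_J|$. Take
$\beta_0=b_0+|\ell(h)|/\|\ell\|$.
\end{IEEEproof}

\subsection{A Test with a Large Gap}

\begin{lemma}[Amplification]\label{lem:amplify}
For every $\eta>0$ there is a test that $\Delta$ passes and that is
$\eta$-sound for $\Gamma_\ell$.
\end{lemma}
\begin{IEEEproof}
We use lexicographic powers of the basic test \cite{BKL11}. Level $1$ is
the basic test, and level $u$ has inputs $E^u$ and budget $b_0^u$. For
each basic receiver $(t,K)$ and each receiver $(t',K')$ of level $u$,
level $u+1$ has the receiver
\[
\bigl((t,t'),\ (K\times E^u)\cup(\{t\}\times K')\bigr).
\]

Suppose that $\Delta$ passes level $u$. Take the independent union of
$|E|$ solutions, with outputs $W_e$. Glue the $W_e$ to the inputs of a
basic solution scaled by $b_0^u$, and let $W$ be its output. The
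receiver above obtains $W_K$ from its side information, then $W_t$ from
$WW_K$, and then input $(t,t')$. So $\Delta$ passes every level.

Next, Lemma~\ref{lem:basicsound} holds at level $u$ with $\beta_0^u$ in
place of $\beta_0$. For the inductive step, let $\mu$ be the minimum
over the receivers of level $u+1$, and let $\A_e$ be the set of inputs
indexed by $\{e\}\times E^u$. For a basic receiver $(t,K)$, the inputs
in $\A_t$ stay independent after conditioning on $\A_K$. By induction,
$I(\A_t;W\mid\A_K)\ge\beta_0^u\mu$. Lemma~\ref{lem:basicsound} then
gives $I(\A_E;W)\ge\beta_0^{u+1}\mu$.

Choose $u$ with $(b_0/\beta_0)^u\le\eta$, and put $\beta=\beta_0^u$ and
$m=|E|^u$. For independent inputs, $I(X_t;W\mid X_K)=I(X_t;WX_K)$. So no
point of the polyhedral cone $\Gamma_\ell$ satisfies both
$\kappa(X_1,\dots,X_m)\le0$ and
\[
I(X_t;WX_K)-g(W)/\beta>0\quad\text{for all receivers.}
\]
By Motzkin's transposition theorem, there are non-negative multipliers
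for these constraints, not all zero on the strict ones, that certify
infeasibility. Normalizing those on the strict constraints to sum to $1$
gives \eqref{eq:sound}.
\end{IEEEproof}

\section{Alignment Networks}\label{sec:networks}

We now place many copies of a test on edges leaving a single source
node. A class that passes the test can align the interference at every
sink. For a class against which the test is sound, all types of sink see
almost the same pseudo-entropy on average, so they must share one
capacity.

Fix $k\ge2$, a test, and integers $s\ge k$, $q\ge m$ and $L\ge1$. Put
\begin{align*}
n&=sq, & R&=n-(k-1)q,\\
w&=kms, & Q&=ms(q+L).
\end{align*}
We specify the network by listing variables with their capacities and
parents. Each variable is carried by its own edge. The head of this edge
has a \emph{copy edge}, of the same capacity, to each sink that receives
the variable and to the tail of each variable that has it as a parent.

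\begin{definition}[Alignment network]\label{def:network}
All $k$ sources are at one node.
\begin{enumerate}
\item For $j\in[k]$, \emph{pool} $j$ consists of variables $x_{j,p}$,
$p\in[Q]$, on unit-capacity edges leaving the source node.
\item A \emph{placement} $\phi$ is a $k$-tuple of injections
$\phi_j:[m]\to[Q]$. Write $X^\phi_e=\{x_{j,\phi_j(e)}:j\in[k]\}$ for
$e\in[m]$. For each placement there is a variable $W^\phi$ of capacity
$kb$ with parents $X^\phi_{[m]}$. It is omitted if $b=0$.
\item For each placement $\phi$ and receiver $\rho=(t,K)$ there is a
\emph{symbol} $Z^{\phi,\rho}$ of capacity $1$ with parents
$W^\phi X^\phi_K$. The symbol \emph{uses} the pool variables
$X^\phi_{[m]}$, and its \emph{$j$th target} is $x_{j,\phi_j(t)}$.
\item An \emph{$i$-group} is a set of $s$ symbols that share their $j$th
target for every $j\ne i$, with no other pool variable used by two of
them. An \emph{$i$-set} is a union of $q$ such groups that use pairwise
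disjoint sets of pool variables. For each $i\in[k]$ and each $i$-set, a
sink receives its $n$ symbols and demands $Y_i$.
\end{enumerate}
\end{definition}

Thus an $i$-set has $n$ distinct targets in pool $i$, but only $q$ in
each other pool.

\begin{lemma}[Alignment]\label{lem:align}
If an admissible class $\Delta$ passes the test, then
$R\one\in\R(\Delta)$.
\end{lemma}
\begin{IEEEproof}
Start with independent sources of value $R$, and let $x_{j,p}$ be a
unit-rate hash of $Y_j$. The pools are independent. Any $a$ variables of
pool $j$ have joint value $\min\{a,R\}$, and they determine $Y_j$ if
$a\ge R$.

Since $R\ge q\ge m$, the sets $X^\phi_1,\dots,X^\phi_m$ are independent,
each of value $k$. For each placement in turn, glue them to the inputs
of a solution scaled by $k$, and let $W^\phi$ be its output. By
Lemma~\ref{lem:glue}, this does not change the polymatroid on the
earlier variables. Then let $Z^{\phi,\rho}$ be a unit-rate hash of its
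set of targets $X^\phi_t$. This set is a function of $W^\phi X^\phi_K$,
so the symbol is a function of its parents. Copy edges carry exact
copies.

It remains to check decoding from an $i$-set $\A$. For
$\B\subseteq\A$, let $\tau(\B)$ be the set of all targets of symbols in
$\B$. By \eqref{eq:hash},
\[
g(\A)=\min_{\B\subseteq\A}\ g(\tau(\B))+n-|\B|.
\]
If $|\B|<R$, the targets in pool $i$ give $g(\tau(\B))\ge|\B|$, so the
term is at least $n$. The term for $\B=\A$ is at most $R+(k-1)q=n$.
Hence the minimum is attained by some $\B$ with $|\B|\ge R$. For this
$\B$, the set $\tau(\B)$ determines $Y_i$. By \eqref{eq:hash} again,
\[
g(\A Y_i)\le g(\tau(\B)Y_i)+n-|\B|=g(\A),
\]
so $Y_i$ is a function of $\A$.
\end{IEEEproof}

For the converse we define a random $i$-set $\A^i$. Order each pool
uniformly at random, independently of the others, and cut it into $q+L$
segments of length $ms$. The \emph{block} $\B_v$ is the union of the
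$v$th segments of the $k$ pools, and has $w$ variables.

For $v\le q$, cut each segment of $\B_v$ into $s$ rows of length $m$.
The $a$th rows define a placement $\phi^a$. Draw independent receivers
$\rho_a=(t_a,K_a)$, $a\in[s]$, from $\lambda$. For every $j\ne i$ and
$a\ge2$, replace $\phi^a_j(t_a)$ by $\phi^1_j(t_1)$. The resulting
symbols $Z^{\phi^a,\rho_a}$ form an $i$-group $\G^i_v$. Let
$\A^i=\G^i_1\cdots\G^i_q$.

Given the receivers, each final $\phi^a_j$ reads $m$ distinct positions
of a uniformly ordered segment. This has the following consequence.

\smallskip
\noindent$(\ast)$\ \emph{Given the set $\B_v$ and all choices for the
other blocks, $\rho_a$ has law $\lambda$, and $\phi^a$ is an independent
uniform placement within $\B_v$. This holds for every $a$ and $i$.}

\begin{lemma}[Indistinguishability]\label{lem:indist}
Let $\Delta'\subseteq\Gamma$ satisfy A2, and let the test be
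$\eta$-sound for $\Delta'$. Let $g\in\Delta'$ satisfy the capacity
constraints and local dependencies of the network. Then for all
$i,i'\in[k]$ and every set $\Y$ of sources,
\[
\Ex\,g(\A^{i'}\mid\Y)\le\Ex\,g(\A^i\mid\Y)+\delta n,
\]
where $\delta=k\eta+(M+1)w/L+Lw/n$.
\end{lemma}
\begin{IEEEproof}
For $0\le l\le L$ put $\set{H}_l=\B_{q+1}\cdots\B_{q+l}$. We pass from
$\A^i$ to $\A^{i'}$ one group at a time, in the presence of
$\set{H}_l$. Fix $v\in[q]$ and define
\[
\D_l=\Y\,\set{H}_l\,\G^{i'}_1\cdots\G^{i'}_{v-1}\,
\G^i_{v+1}\cdots\G^i_q .
\]
Let $\D=\D_l$, with $l$ independent and uniform on $\{0,\dots,L-1\}$.
List the variables of $\B_v$ by position as $\xi_1,\dots,\xi_w$, and put
$\theta=\kappa(\xi_1,\dots,\xi_w\mid\D)$.

\emph{Step 1: the block is nearly independent.} For fixed $l$, let
$F(l)=\sum_{u}\Ex\,g(\xi_u\mid\D_l)$, so that $0\le F(l)\le w$. Suppose
$l<L$. Exchange the entries in the first $u-1$ positions of $\B_v$ with
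those in the same positions of $\B_{q+l+1}$. This preserves the law of
the orderings and changes neither $\xi_u$ nor $\D_l$. After the
exchange, $\xi_{[u-1]}\D_l$ has become a subset of the original
$\D_{l+1}$. Hence
\[
\Ex\,g(\xi_u\mid\xi_{[u-1]}\D_l)\ge\Ex\,g(\xi_u\mid\D_{l+1}).
\]
Summing over $u$ gives $\Ex\,g(\B_v\mid\D_l)\ge F(l+1)$. Therefore
\begin{equation}\label{eq:theta}
\Ex\,\theta\le\frac1L\sum_{l=0}^{L-1}\bigl(F(l)-F(l+1)\bigr)\le\frac wL .
\end{equation}

\emph{Step 2: exchanging one group.} By $(\ast)$, all the symbols $Z$ of
$\G^i_v$ and $\G^{i'}_v$ have the same mean value
$\alpha=\Ex\,g(Z\mid\D)$. Subadditivity gives
\begin{equation}\label{eq:upper}
\Ex\,g(\G^{i'}_v\mid\D)\le s\alpha .
\end{equation}

Let $Z_1,\dots,Z_s$ be the symbols of $\G^i_v$, and let $\T$ be the set
of their $k-1$ shared targets. Let $\U_a$ be the set of the other pool
variables used by $Z_a$. Then $Z_a$ is a function of $\U_a\T$, and
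$\T,\U_1,\dots,\U_s$ are disjoint subsets of $\B_v$. Consequently
\begin{align*}
\kappa(Z_1,\dots,Z_s\mid\T\D)&\le\kappa(\U_1,\dots,\U_s\mid\T\D)\\
&\le\kappa(\T,\U_1,\dots,\U_s\mid\D)\le\theta .
\end{align*}
It follows that
\begin{align}
g(\G^i_v\mid\D)&\ge g(\G^i_v\mid\T\D)\notag\\
&\ge\sum_{a=1}^s\bigl(g(Z_a\mid\D)-I(Z_a;\T\mid\D)\bigr)-\theta .
\label{eq:lower}
\end{align}

Let $Z_a$ have placement $\phi$ and receiver $(t,K)$. Since
$\T\subseteq X^\phi_t$ and $Z_a$ is a function of its parents,
\[
I(Z_a;\T\mid\D)\le I(X^\phi_t;W^\phi X^\phi_K\mid\D).
\]
By $(\ast)$, the receiver has law $\lambda$ given $\phi$, $\D$ and the
set $\B_v$. By A2, inequality \eqref{eq:sound} applies to
$X^\phi_1,\dots,X^\phi_m,W^\phi$ conditioned on $\D$. Here
$g(W^\phi\mid\D)\le kb$, and the term $\kappa$ is at most $\theta$. So
\[
\Ex\,I(Z_a;\T\mid\D)\le k\eta+M\,\Ex\,\theta .
\]
Combining this with \eqref{eq:theta}--\eqref{eq:lower},
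\[
\Ex\,g(\G^{i'}_v\D)-\Ex\,g(\G^i_v\D)\le s\bigl(k\eta+(M+1)w/L\bigr).
\]

\emph{Step 3: exchanging all groups.} Summed over $v\in[q]$, the left
side telescopes to
\[
\Ex\,g(\A^{i'}\set{H}_l\mid\Y)-\Ex\,g(\A^i\set{H}_l\mid\Y).
\]
Removing $\set{H}_l$ cannot increase the first term, and decreases the
second by at most $g(\set{H}_l)\le Lw$. The lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
For $\Delta'$ and the test as in Lemma~\ref{lem:indist},
$\sigma(\R(\Delta'))\le n\bigl(1+(k-1)\delta\bigr)$.
\end{lemma}
\begin{IEEEproof}
Let $g$ satisfy the constraints defining $\R(\Delta')$, and put
$a_i=\Ex\,g(\A^i\mid Y_{[i-1]})$. Every $i$-set determines $Y_i$, and
the sources are independent. Hence
\[
a_i=g(Y_i)+\Ex\,g(\A^i\mid Y_{[i]}).
\]
Thus $a_k\ge g(Y_k)$, and Lemma~\ref{lem:indist} gives
$a_i\ge g(Y_i)+a_{i+1}-\delta n$ for $i<k$. Add these inequalities and
use $a_1\le n$.
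\end{IEEEproof}

\section{Worst-Case Gaps}\label{sec:gaps}

\begin{theorem}[Gap amplification]\label{thm:main}
Let $\Delta$ be admissible, and let $\ell$ be a balanced functional that
is negative on some member of $\Delta$. For every $k\ge2$ and
$\epsilon>0$ there is a network with $k$ colocated sources such that
\[
\one\in\R(\Delta)\quad\text{and}\quad
\sigma(\R(\Gamma_\ell))\le1+\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
Take the alignment network of a test from Lemma~\ref{lem:amplify}, and
divide all capacities by $R$. Lemma~\ref{lem:align} gives
$\one\in\R(\Delta)$. By Lemma~\ref{lem:converse}, the sum rate on
$\R(\Gamma_\ell)$ is at most
\begin{equation}\label{eq:final}
\frac{1+(k-1)\bigl(k\eta+(M+1)w/L+Lw/(sq)\bigr)}{1-(k-1)/s}.
\end{equation}
First choose $\eta$ small, which fixes the test and hence $m$ and $M$.
Next choose $s$ large, which fixes $w$. Then choose $L$ large, and
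finally $q$ large. This makes \eqref{eq:final} at most $1+\epsilon$.
\end{IEEEproof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\Delta$ and $\Delta'$ be admissible, with $\Delta'$ topologically
closed, and let $k\ge2$. If $\Delta\subseteq\Delta'$, then
$\R(\Delta)\subseteq\R(\Delta')$ for every network. Otherwise the
conclusion of Theorem~\ref{thm:main} holds with $\Delta'$ in place of
$\Gamma_\ell$, and
\[
\sup\frac{\sigma(\R(\Delta))}{\sigma(\R(\Delta'))}=k,
\]
the supremum being over $k$-session networks with non-zero denominator.
\end{corollary}
\begin{IEEEproof}
Let $h\in\Delta\setminus\Delta'$ have ground set $[d]$. Following
\cite{Cha03,MC16}, consider the linear map
\[
(Pg)(J)=g(J)-\sum_{i\in J}g(i\mid[d]\setminus i),
\]
which vanishes on modular functions. Conditioning on a hash of variable
$i$ at rate $g(i\mid[d]\setminus i)$, if this is positive, subtracts
that amount from the sets containing $i$ and leaves the others
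unchanged. Doing so for each $i$ shows that $P$ maps $\Delta'$ into
itself.

The function $h-Ph$ is modular and non-negative, so it lies in
$\Delta'$. Hence $Ph\notin\Delta'$. Since $\Delta'$ is a closed convex
cone on $[d]$, some linear functional $\ell_0$ is non-negative on it and
negative at $Ph$. Then $\ell=\ell_0\circ P$ is balanced, $\ell(h)<0$,
and $\Delta'\subseteq\Gamma_\ell$ by A2. Apply Theorem~\ref{thm:main}
and Lemma~\ref{lem:ceiling}.
\end{IEEEproof}

\begin{corollary}\label{cor:cases}
Let $k\ge2$ and $\epsilon>0$. Each of the following occurs in some
network with $k$ colocated sources.
\begin{enumerate}
\item The LP bound contains $\one$, but the sum capacity is at most
$1+\epsilon$.
\item The tuple $\one$ is achievable, and so lies in the LP bound, but
$\sigma(\R(\GammaIn))\le1+\epsilon$. In particular, linear codes over
every finite field have sum rate at most $1+\epsilon$.
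\item For a prescribed prime $p$, the Ingleton bound contains $\one$,
but linear codes in characteristic $p$ have sum rate at most
$1+\epsilon$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), apply Corollary~\ref{cor:dichotomy} to
$\Gamma\not\subseteq\bar\Gamma^*$ \cite{ZY98}. For 2), apply
Theorem~\ref{thm:main} to $\bar\Gamma^*$ and \eqref{eq:ingleton}. The
sources are colocated, so $\R(\bar\Gamma^*)$ is the capacity region.

For 3), put $p'=2$ if $p$ is odd and $p'=3$ if $p=2$. There is a linear
rank inequality valid in odd characteristic and violated by the Fano
matroid, and one valid in characteristic $2$ and violated by the
non-Fano matroid \cite{BKL11}. Thus
$\Lambda_{p'}\not\subseteq\Lambda_p$. Apply
Corollary~\ref{cor:dichotomy} and use $\Lambda_{p'}\subseteq\GammaIn$.
\end{IEEEproof}

It remains to compare the functional dependence bound with the LP bound.
Here the silent test is enough.

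\begin{theorem}[Functional dependence gap]\label{thm:fd}
For every $k\ge2$ and $\epsilon>0$ there is a network with $k$ colocated
sources such that
\[
\one\in\RFD\quad\text{and}\quad\sigma(\R(\Gamma))\le1+\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
Take the alignment network of Example~\ref{ex:silent}.
Lemma~\ref{lem:converse} applies to $\Gamma$ with $\eta=0$. We show that
$R\one\in\RFD$. The theorem then follows by scaling and choosing $s,L,q$
as in \eqref{eq:final}.

Suppose that all sources can be derived from $U_\A Y_{[k]\setminus J}$,
where $J\ne\emptyset$. All edges have unit capacity. We may replace each
copy edge in $\A$ by the edge that it copies. Until the last source is
derived, no pool variable outside $\A$ can be derived. So for each
$i\in J$ there is an $i$-set $\F_i$ each of whose symbols either lies in
$\A$ or has all of its $k$ parents in $\A$.

These parents are not targets of the symbol. A pool variable is
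therefore a parent of at most one symbol of each $\F_i$, and of at most
$k$ symbols of $\F_J$. Counting pairs of a symbol and a parent, $\A$
contains at least $|\F_J\setminus\A|$ pool variables. Hence
$|\A|\ge|\F_J|$.

For $i\ne i'$, the symbols of $\F_i$ have distinct $i$th targets, while
those of $\F_{i'}$ have only $q$ different $i$th targets. So
$|\F_i\cap\F_{i'}|\le q$, and
\[
|\A|\ge|\F_J|\ge|J|\bigl(n-(k-1)q\bigr)=|J|R,
\]
which is the required inequality.
\end{IEEEproof}

By Lemma~\ref{lem:ceiling} and the remark after it, the factor $k$ in
Corollary~\ref{cor:cases} and Theorem~\ref{thm:fd} is best possible.

\section{Conclusion}

For $k\ge2$ multicast sessions, passing from the functional dependence
bound to the LP bound can gain a factor arbitrarily close to $k$, and so
can passing from the LP bound to the Ingleton bound. Nothing can gain
more. The same factor separates the LP bound from capacity, and
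non-linear from linear codes. Among topologically closed admissible
classes, any failure of inclusion, however slight, produces this largest
possible gap.

The networks are very large and have many sinks per session, so the
results do not cover $k$ unicast sessions. We also used $\Gamma_\ell$
only in converses, and have not shown that it is admissible. Our argument
therefore leaves open whether adding finitely many non-Shannon
inequalities to the LP bound can guarantee a factor below $k$.

\end{document}
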